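# SHARP WEAK-RECOVERY THRESHOLD FOR NOISY UPDATE OF RANDOM DICTIONARIES WITH KNOWN FRAME OPERATOR AND PATTERN DENSITY AT MOST ONE HALF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary update is the task of estimating a dictionary from training samples whose sparsity pattern is given. For a complete dictionary and noise-free data it reduces to linear equations. This paper treats noisy data and dictionaries of any bounded redundancy. The coefficients are Bernoulli-Gaussian with fixed density $\theta$, and the dictionary $D$ is uniformly random given a known, bounded frame operator $DD^T$. Random orthogonal dictionaries and random tight frames are special cases. For $\theta\le 1/2$ we find, in closed form, the asymptotically exact number of samples needed to estimate the atoms with non-vanishing correlation. Below it every estimator fails, whatever its running time. Above it a polynomial-time spectral method succeeds. The restriction on $\theta$ cannot be removed: for every $\theta>1/2$, an orthogonal dictionary can be weakly recovered from fewer samples if the noise is small.

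***Index Terms***— Bilinear inverse problem, dictionary update, over-complete dictionary, phase transition, spectral method

## 1. INTRODUCTION

Sparse models describe each signal by a few atoms of a dictionary, which is often learned from examples [1, 2]. Formally, one observes $Y\approx DX$ with $Y\in\mathbb R^{m\times n}$, and seeks a dictionary $D\in\mathbb R^{m\times l}$ and a sparse matrix $X\in\mathbb R^{l\times n}$. Algorithms such as K-SVD [2] and SimCO [3] alternate between selecting the support of $X$ and re-estimating both factors on that support. The second stage is called dictionary update.

Yu, Dai, Cvetkovic and Zhu [4, 5], building on [6], observed that noise-free update of a complete dictionary is linear in $D^{-1}$. They showed that exact recovery asymptotically needs $n\ge m/(1-\theta)$, where $\theta$ is the density of the pattern. For noisy data and over-complete dictionaries they proposed total least squares methods, and measured the required number of samples by simulation. This leaves open how many samples the best method needs in those cases.

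The question is difficult when $m$, $l$ and $n$ are proportional, because the errors in the $l$ atoms interact. The minimax bounds in [7] do not locate a threshold. Statistical physics predictions for dictionary learning were made in [8], and were later argued to be inexact [9]. Rotationally invariant factors are studied in [10] by the replica method. For a symmetric model without this invariance, [11] conjectures a phase in which the factor cannot be estimated at all. Sharp thresholds are known when the unknown is a single vector, as in phase retrieval [12, 13].

This paper determines the threshold for weak recovery, that is, for non-vanishing correlation with the atoms. We assume Bernoulli-Gaussian coefficients, Gaussian noise of fixed positive variance, and a dictionary that is uniformly random given a known, bounded frame operator. The contributions are the following.

1) For $\theta\le1/2$, no estimator achieves weak recovery below an explicit number $n_c$ of samples. For tight frames,
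$$n_c=\frac{\theta}{1-\theta}\,\frac{l^2}{m}\Big(1+\frac1{\mathrm{SNR}}\Big)^2 .$$

2) For every $\theta$, a polynomial-time method achieves weak recovery above $n_c$. For tight frames its accuracy is bounded below explicitly.

3) For every $\theta>1/2$, the first statement fails for orthogonal dictionaries at low noise.

## 2. NOISY DICTIONARY UPDATE PROBLEM

The training samples are
$$Y=DX+\sigma Z,\qquad D=D_*O. \tag{1}$$
Here $D_*\in\mathbb R^{m\times l}$ is fixed and $O$ is a Haar distributed $l\times l$ orthogonal matrix. The pattern $\Omega=(\omega_{ij})$ has iid Bernoulli$(\theta)$ entries, and $X$ is its entrywise product with a standard Gaussian matrix. The noise $Z$ is standard Gaussian, and all these sources are independent. An estimator receives $Y$, $\Omega$, $\theta$, $\sigma$ and the frame operator $DD^T=D_*D_*^T$.

We fix $\theta\in(0,1)$, $\sigma>0$ and $B\ge1$, and let $l\to\infty$ along any sequence with
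$$m\le Bl,\qquad \|D_*\|^2\le B,\qquad \|D_*\|_F^2\ge l/B. \tag{2}$$
The letters $c,C$ denote positive constants independent of $l$.

**Definition 1** (Weak Recovery)**.** Unit vectors $\hat d_1,\dots,\hat d_l$ computed from the data weakly recover the atoms $d_1,\dots,d_l$ if $\liminf \frac1l\sum_i\mathbb E\langle\hat d_i,d_i\rangle^2>0$.

Let $\lambda_1,\dots,\lambda_l$ be the eigenvalues of $D_*^TD_*$, and put
$$\chi=\frac{1-\theta}{\theta},\qquad \kappa_\mu=\frac{\theta\lambda_\mu}{\theta\lambda_\mu+\sigma^2},\qquad n_c=\frac{l^2}{\chi\sum_\mu\kappa_\mu^2}. \tag{3}$$
By (2), $\kappa_\mu\le1-c$ and $cl\le n_c\le Cl$.

The proofs use a normalised model. Express the samples in the left singular basis of $D_*$, and add or delete pure-noise coordinates so that $l$ remain. Rescale these coordinates and the coefficients to unit variance. With $K=\mathrm{diag}(\kappa_\mu)$, the samples become
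$$y_j=Ax_j+(I-K)^{1/2}z_j,\qquad A=K^{1/2}O. \tag{4}$$
Each atom $d_i$ is a known, bounded linear image of the column $a_i$ of $A$.

Set $t_{ij}=(\omega_{ij}-\theta)/\theta\in\{-1,\chi\}$. It has mean $0$ and variance $\chi$. Given $O$ and $\Omega$, the samples are independent and
$$y_j\sim N(0,\,I+AT_jA^T),\qquad T_j=\mathrm{diag}(t_{1j},\dots,t_{lj}). \tag{5}$$

## 3. WEAK DICTIONARY RECOVERY

In this section $\delta\in(0,1)$ is fixed.

**Theorem 1** (Necessary Bound for Weak Recovery)**.** *Assume (1), (2), $\theta\le1/2$ and $n\le(1-\delta)n_c$. Then every estimator with unit-norm atoms satisfies*
$$\frac1l\sum_i\mathbb E\max_{i'}\langle\hat d_{i'},d_i\rangle^2\to0. \tag{6}$$
*Moreover, the least mean-square error in estimating $DX$ is $n\sigma^2\sum_\mu\kappa_\mu-o(l^2)$. To leading order this is the error of the Wiener filter, which ignores $\Omega$.*

**Theorem 2** (Sufficient Bound for Weak Recovery)**.** *Assume (1), (2) and $n\ge(1+\delta)n_c$, with any $\theta\in(0,1)$. With suitable fixed parameters, the polynomial-time algorithm of Section 4.1 gives $\mathbb E\langle\hat d_i,d_i\rangle^2\ge c$ for all $i$ and all large $l$.*

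*Suppose further that $DD^T=(l/m)I$, that $n/n_c\to\rho>1$, and that $\frac1l\sum_\mu\kappa_\mu\to\bar\kappa$. Let $q$ be the unique root in $(0,1)$ of*
$$\rho\,(1-q)=(1-\bar\kappa q)(1+\chi\bar\kappa q). \tag{7}$$
*For every $q'<q$, the parameters can be chosen so that the expected squared cosine between $\hat d_i$ and $d_i$ exceeds $q'$ for all large $l$.*

Thus $n_c$ is both the statistical and the computational threshold when $\theta\le1/2$. For a tight frame, $m$ of the $\kappa_\mu$ equal $\mathrm{SNR}/(1+\mathrm{SNR})$ and the others vanish, where $\mathrm{SNR}=\mathbb E\|DX\|_F^2/\mathbb E\|\sigma Z\|_F^2$. This gives the formula in Section 1.

*Remark 1.* Take $m=l$ in (7) and let $\sigma\to0$. Then $q\to\min\{1,\ n/m-\theta/(1-\theta)\}$. This reaches $1$ exactly at the bound $n/m=1/(1-\theta)$ of [4].

**Corollary 1** (Gaussian Dictionaries)**.** *Let $D$ instead have iid $N(0,1/m)$ entries, with $l/m$ tending to a positive constant, and let $\theta\le1/2$. Let $\bar n_c$ be the limit in probability of $n_c/l$ given by the Marchenko–Pastur law. If $n\le(1-\delta)\bar n_cl$, then (6) holds, whether or not $\Omega$ and $DD^T$ are supplied.*

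*Proof.* Given $DD^T$, the dictionary has the form (1), and (2) holds with probability tending to one. Theorem 1 holds along every admissible sequence, hence uniformly. ∎

The algorithm estimates each atom from a single row of $\Omega$. Theorem 1 says that using all rows jointly cannot lower the threshold. For denser patterns it can.

**Proposition 1** (Dense Patterns)**.** *Let $D_*=I$, $\theta>1/2$, and $n/l\to\alpha$ with $\frac1{2(1-\theta)}<\alpha<\frac\theta{1-\theta}$. For every sufficiently small $\sigma>0$, weak recovery is possible, although $\alpha<n_c/l$.*

## 4. DICTIONARY UPDATE ABOVE THE THRESHOLD

### 4.1. Algorithm

The algorithm has two small parameters $\varepsilon$ and $\eta$. Delete from (4) the coordinates with $\kappa_\mu<\varepsilon$, and keep the name $K$ for what remains. Put $\bar\kappa=\operatorname{tr}K/l$, $\hat y_j=K^{1/2}y_j$ and $n_1=\lfloor(1-\varepsilon)n\rfloor$.

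Fix an atom $i$ and write $t_j=t_{ij}$. Let $o$ be the retained part of column $i$ of $O$, and let $w=Ko$. Then $w=Ld_i$ for a known matrix $L$ with $\|L\|\le C$. By (5),
$$\mathbb E[\hat y_j\hat y_j^T\mid O,t_j]=K+t_jww^T. \tag{8}$$

1. Form $M=\frac1l\sum_{j\le n_1}\tau_j\hat y_j\hat y_j^T$, where $\tau_j=t_j/(1+\bar\kappa t_j)$. Let $P$ project onto its eigenvectors with eigenvalues in $[1-\sqrt\eta,1+\sqrt\eta]$.
2. Find a unit vector $v$ in the range of $P$ that maximises $\sum_{j>n_1}t_j\langle v,\hat y_j\rangle^2$. If $P=0$, take any unit vector.
3. Output $\hat d_i=L^Tv/\|L^Tv\|$.

Each atom costs two eigendecompositions. The weights $\tau_j$ have the form of the optimal preprocessing for single-vector problems [12, 13]. For an orthogonal dictionary and $\sigma\to0$, the weight of a sample with $\omega_{ij}=0$ tends to $-\infty$, which enforces the linear equations of [4].

### 4.2. Proof of Theorem 2

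By discarding samples, assume $n=O(l)$. Choose $\varepsilon$ so that $n_1\chi\operatorname{tr}(K^2)/l^2\ge1+\delta/2$ for large $l$. Constants in this proof may depend on $\varepsilon$ and $\delta$, but not on $\eta$.

A column of $O$ is uniform on the sphere. Hence the signed measure with mass $o_\mu^2-1/l$ at each $\kappa_\mu$ tends weakly to zero in probability. We condition on any sequence of matrices $O$ with this property. Passing to a subsequence, let $n_1/l\to\beta$, and let the measure with mass $1/l$ at each retained $\kappa_\mu$ converge to $\nu$. The constants below do not depend on these choices.

*Resolvent equations.* We use the standard leave-one-out method [14]. Let $z=1+\mathrm i\eta$, $G=(z-M)^{-1}$ and $g=\frac1l\mathbb E\operatorname{tr}KG$. Let $G_j$ be the resolvent without sample $j$. Then
$$zG-I=\frac1l\sum_{j\le n_1}\frac{\tau_jG_j\hat y_j\hat y_j^T}{1-\tau_j\hat y_j^TG_j\hat y_j/l}.$$
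The reciprocal of the denominator is $1+\tau_j\hat y_j^TG\hat y_j/l$, so its moments are bounded for fixed $\eta$.

Given $t_j$, the vector $\hat y_j$ is a bounded linear image of independent centred sub-Gaussian variables. Also, changing one sample changes $\operatorname{tr}KG$ by $O(1/\eta)$. The Hanson–Wright and bounded differences inequalities [15] therefore give $\hat y_j^TG_j\hat y_j/l-g\to0$ in every $L^p$. In particular, $|1-\tau_jg|\ge c\eta$.

Test the identity against two fixed unit vectors, and use Hölder's inequality to replace the denominator by $1-\tau_jg$. The same bounds give $\|\mathbb EG_j-\mathbb EG\|\to0$. By (8),
$$\mathbb EG\,(z-aK-bww^T)=I+o(1) \tag{9}$$
in operator norm. Here, with $\psi=\bar\kappa-g$ and $t$ distributed as $t_j$,
$$b=\beta\,\mathbb E\frac{t^2}{1+\psi t}=\frac{\beta\chi}{(1-\psi)(1+\chi\psi)},\qquad a=\beta\,\mathbb E\frac{t}{1+\psi t}=-\psi b.$$
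Since $\operatorname{Im}g\le0$, we have $\operatorname{Im}a\le0$, and so $\|(z-aK)^{-1}\|\le1/\eta$.

Pass to a subsequence on which $g$ and $\phi=w^T(\mathbb EG)w$ converge. In the limit, (9) gives
$$g=\int\frac{\kappa\,d\nu}{z-a\kappa},\qquad \phi\,(1-bf)=f,\qquad\text{where } f=\int\frac{\kappa^2\,d\nu}{z-a\kappa}. \tag{10}$$
The identity $zg-af=\bar\kappa$ then yields
$$\psi(1-bf)=\mathrm i\eta g,\qquad \mathrm i\eta\,g\phi=\psi f. \tag{11}$$
Taking imaginary parts in the equation for $g$ shows that
$$\beta\,\mathbb E\frac{t^2}{|1+\psi t|^2}\int\frac{\kappa^2\,d\nu}{|z-a\kappa|^2}<1. \tag{12}$$

*Bounds for small $\eta$.* We claim that $c\le|\psi|\le C$ and $|b|\le C$.

- If $|\psi|$ were small, then $a$ would be small. The left side of (12) would be close to $\beta\chi\int\kappa^2d\nu\ge1+\delta/2$.
- If $|\psi|$ were large, then again $a$ would be small. By (10), $g$ would be close to $\bar\kappa$, making $\psi$ small.
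- If $|b|$ were large, then $\psi$ would be close to $1$ or to $-1/\chi$, and $|a|$ would be large. As $\kappa\ge\varepsilon$, this makes $g$ small. Then $\psi$ would be close to $\bar\kappa\in[0,1-c]$.

Each case is contradictory, which proves the claim. Now (11) gives $1-bf=O(\eta)$, hence $|f|\ge c$, and hence $\eta|\phi|\ge c$.

*The two steps.* The spectral decomposition of $M$ gives
$$\eta|w^TGw|\le\|Pw\|^2+\sqrt\eta\,\|w\|^2 .$$
Apply the bound $|g|\le C$ at the point $1+\mathrm i\sqrt\eta$. Since $K\succeq\varepsilon I$, it gives $\mathbb E\operatorname{rank}P\le C\sqrt\eta\,l$.

Let $N$ be the average of $t_jP\hat y_j\hat y_j^TP$ over $j>n_1$. Given $P$, its mean is $\chi Pww^TP$. Bernstein's inequality and a net on the unit sphere of the range of $P$ give $\mathbb E\|N-\chi Pww^TP\|\le C\eta^{1/4}$. Therefore
$$\liminf\mathbb E\langle v,w\rangle^2\ge\eta|\phi|-C\eta^{1/4}. \tag{13}$$
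For small $\eta$ this is bounded away from zero, which proves the first assertion.

For a tight frame, $K=\kappa I$, so $f=\kappa g$ and $\|w\|^2\to\kappa\bar\kappa$. By (11), $q_\eta=\psi/\bar\kappa$ satisfies $|q_\eta|=\eta|\phi|/(\kappa\bar\kappa)\le1$. The relation $1-bf=O(\eta)$ says that $q_\eta$ solves (7) up to $O(\eta)$, with $(1-\varepsilon)\rho$ in place of $\rho$. This quadratic has one root in $(0,1)$ and one root greater than $1$. So $q_\eta$ tends to the former as $\eta\to0$. Choosing $\varepsilon$ and then $\eta$ small in (13) completes the proof. ∎

## 5. DICTIONARY UPDATE BELOW THE THRESHOLD

Throughout this section $n=O(l)$. Let $y\in\mathbb R^d$ have $\mathbb E\|y\|^2=d$. For data $\mathcal F$, write
$$\mathcal D(y\mid\mathcal F)=\tfrac d2\log(2\pi e)-h(y\mid\mathcal F).$$
This is the expected relative entropy of the conditional law of $y$ with respect to $N(0,I)$. It obeys the chain rule and increases with conditioning. One sample of the form (4) contributes between $0$ and $Cl$, because $I-K\succeq cI$.

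We use two standard facts.

**(F1)** [16, 17] Put $\Theta=\sqrt l\,O$. For data $\mathcal A$, let $M_{\mathcal A}(s)\le l^2$ be the least mean-square error of $\Theta$ given $\mathcal A$ and $W_s=\sqrt s\,\Theta+Z'$, where $Z'$ is fresh standard Gaussian noise. Then
$$\tfrac{d}{ds}I(\Theta;W_s\mid\mathcal A)=\tfrac12M_{\mathcal A}(s),\qquad M_{\mathcal A}'(s)=-\mathbb E\|\mathrm{Cov}(\Theta\mid\mathcal A,W_s)\|_F^2 .$$
If $\mathcal B$ contains $\mathcal A$, then $M_{\mathcal A}\ge M_{\mathcal B}$, and the chain rule gives, for $s,\tau\ge0$,
$$\tau\,[M_{\mathcal A}(s+\tau)-M_{\mathcal B}(s)]\le\int_0^\infty(M_{\mathcal A}-M_{\mathcal B})\le2I(\Theta;\mathcal B\mid\mathcal A). \tag{14}$$

**(F2)** [18] Let $y_u=\sqrt u\,y+\sqrt{1-u}\,z$ with fresh standard Gaussian $z$. Let $f_u$ be its conditional density with respect to $N(0,I)$. De Bruijn's identity reads
$$2u\,\tfrac d{du}\mathcal D(y_u\mid\mathcal F)=\mathbb E\|\nabla\log f_u(y_u)\|^2 .$$
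The right side divided by $u$ is nondecreasing, by the decay of Fisher information along the Ornstein–Uhlenbeck flow. So $\mathcal D(y_u\mid\mathcal F)$ is nondecreasing and convex in $u$.

### 5.1. Proof of Theorem 1

Let $\mathcal D_n=\mathcal D(Y\mid\Omega)$ for $n$ samples of (4). We call these *pattern samples*.

A *Gaussian sample of level $u\in[0,1)$* also has the form (4), but with $x\sim N(0,I)$. In place of a pattern, it comes with the hint $\xi=\sqrt u\,x+\sqrt{1-u}\,z'$, where $z'$ is fresh standard Gaussian noise. Let $\mathcal G_n(u)=\mathcal D(Y\mid\Xi)$ for $n$ such samples with hints $\Xi$. Define
$$J(u)=-\frac\theta2\log(1-u)-\frac{1-\theta}2\log\Big(1+\frac u\chi\Big),\qquad J'(u)=\frac{u}{2(1-u)(\chi+u)}.$$

**Proposition 2** (Comparison)**.** *For every $\theta\in(0,1)$,*
$$\mathcal D_n\le\sup_{0\le u<1}\{\mathcal G_n(u)-nlJ(u)\}+o(l^2).$$

**Proposition 3** (Gaussian Samples)**.** *For all $n$, $l$ and $u\in[0,1)$,*
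$$\mathcal G_n(u)\le\frac{(n+1)^2}{4l}\sum_\mu\log\frac1{1-u^2\kappa_\mu^2}+3n.$$

We first deduce the theorem. Let $\Lambda(u)=-\log(1-u^2)$. By convexity, $\Lambda(u\kappa)\le\kappa^2\Lambda(u)$. Proposition 3 then gives
$$\mathcal G_n(u)\le\frac{(n+1)^2}{n_c}\,\frac{l\Lambda(u)}{4\chi}+3n .$$
If $\theta\le1/2$, then $\chi+u\le\chi(1+u)$. Integrating $J'$ gives $J\ge\Lambda/(4\chi)$. By Proposition 2,
$$\mathcal D_N=o(l^2)\qquad\text{for }N=\lfloor(1-\delta/2)n_c\rfloor. \tag{15}$$

Take an estimator based on $n\le(1-\delta)n_c$ samples, which we may assume deterministic. Let $\pi$ list the maximising indices in (6), so that $H(\pi)\le l\log l$. Let $\mathcal H$ consist of the data and $\pi$. Append $N-n$ fresh pattern samples. The chain rule gives
$$(N-n)\,\mathcal D(y_{n+1}\mid\omega_{n+1},\mathcal H)\le\mathcal D_N+H(\pi)=o(l^2).$$

Put $S_i=\mathbb E[a_ia_i^T\mid\mathcal H]$. The conditional covariance of $y_{n+1}$ is the bounded matrix $I+\sum_it_{i,n+1}S_i$. Gaussians maximise entropy, so
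$$\mathcal D(y_{n+1}\mid\omega_{n+1},\mathcal H)\ge c\,\mathbb E\Big\|\sum_it_{i,n+1}S_i\Big\|_F^2=c\chi\sum_i\mathbb E\|S_i\|_F^2 .$$
Hence $\sum_i\mathbb E\|S_i\|_F^2=o(l)$. Every $\mathcal H$-measurable unit vector $v$ satisfies $\mathbb E\langle v,d_i\rangle^2\le C\,\mathbb E\|S_i\|_F$. This proves (6).

For the last assertion, note that in the model (1),
$$I(DX;Y\mid\Omega)=\frac n2\sum_\mu\log(1+\theta\lambda_\mu/\sigma^2)-\mathcal D_n .$$
By (15), $\mathcal D_n=o(l^2)$ at all noise levels near $\sigma$. The left side is concave in $\sigma^{-2}$, and its derivative is half the least mean-square error [16]. Comparing difference quotients proves the claim. ∎

### 5.2. Proof of Proposition 3

Given $(O,\Xi)$, row $\mu$ of $Y$ is $\sqrt{v_\mu}\,(O\Xi)_\mu+\sqrt{1-v_\mu}\,Z_\mu$ in law, where $v_\mu=u\kappa_\mu$. Unconditionally $Y$ is standard Gaussian, so $\mathcal G_n(u)=I(\Xi;Y)$. Let $I_n(v)$ be this information when all rows have the same level $v$.

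*Step 1: reduction to equal levels.* Couple the versions $Y_\mu(v)$ of each row by an Ornstein–Uhlenbeck process. Different rows are unconditionally independent. Raising row $\mu$ from $v$ to $v'$ therefore increases the information by
$$I\big(Y_\mu(v');\ \Xi,\text{ other rows}\mid Y_\mu(v)\big).$$
By data processing, this gain is nondecreasing in the levels of the other rows.

Order the levels as $0=v_0\le v_1\le\dots\le v_l$. At stage $a$, raise rows $a,\dots,l$ from $v_{a-1}$ to $v_a$. The gain can only grow if the first $a-1$ rows are placed at level $v_{a-1}$. Starting from equal levels, the successive gains from raising single rows are nondecreasing, by exchangeability. So stage $a$ gains at most $\frac{l-a+1}l[I_n(v_a)-I_n(v_{a-1})]$. Summing over stages gives
$$\mathcal G_n(u)\le\frac1l\sum_\mu I_n(v_\mu).$$
It remains to prove that
$$I_n(v)\le\tfrac14(n+1)^2\Lambda(v)+3n. \tag{16}$$

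*Step 2: a rough bound.* Let $f$ be the density of $Y$ given $\Xi$ with respect to the standard Gaussian law. Then
$$\nabla\log f(Y)=\sqrt{\tfrac v{1-v}}\ \mathbb E[Z''\mid Y,\Xi],\qquad Z''=\sqrt{1-v}\,O\Xi-\sqrt v\,Z .$$
The matrix $Z''$ is standard Gaussian and independent of $Y$.

The function $f$ is invariant under left rotations. Its gradient is thus normal to the orbit of $Y$, which almost surely has codimension at most $n(n+1)/2$. Projecting $Z''$ onto the normal space and using (F2) gives $2vI_n'\le\frac v{1-v}\cdot\frac{n(n+1)}2$. Hence, in every dimension $l$,
$$I_n(v)\le\tfrac14n(n+1)\log\tfrac1{1-v}\le\tfrac14n(n+1)(\Lambda(v)+\log2). \tag{17}$$

*Step 3: a recursion.* Let $n\ge2$ and $\mathcal H=(\Xi,y_1,\dots,y_{n-1})$. Split $y_n=(y',y'')$ along the span of the earlier samples and its orthogonal complement. The span has dimension $d=\min(n-1,l)$. Then
$$I_n-I_{n-1}=\mathcal D(y'\mid y'',\mathcal H)+\mathcal D(y''\mid\mathcal H).$$

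By (F2) and symmetry, $\mathbb E\|\nabla_{y_n}\log f\|^2=2vI_n'/n$. Since $\mathbb E\|y'\|^2=d$, the mean conditional Fisher information $\mathcal J$ of $y'$ is at most $d+2vI_n'/n$. Stam's inequality $h\ge\frac d2\log(2\pi ed/\mathcal J)$ [19], with Jensen's inequality, bounds the first term by $\frac d2\log(1+\frac{2vI_n'}{nd})$.

The conditional law of $y''$ is rotation invariant, so the second term equals the divergence of the law of $\|y''\|$. Conditioning also on $O$ increases that divergence. It then becomes $I_1(v)$ in dimension $l-d$, to which (17) applies. As $d\log(1+x/d)$ increases with $d$,
$$I_n-I_{n-1}\le\frac{n-1}2\log\Big(1+\frac{2vI_n'}{n(n-1)}\Big)+\frac{\Lambda+\log2}2. \tag{18}$$

*Step 4: a maximum principle.* Let $E_n=\sup_v\{I_n-\frac14(n+1)^2\Lambda\}\ge0$. By (17), the supremum is attained in $[0,1)$, and $E_1\le3$. If it is attained at $0$, then $E_n=0$.

Otherwise $2vI_n'=(n+1)^2(e^\Lambda-1)$ at the maximiser. There (18) gives
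$$I_n-I_{n-1}\le\frac n2\Lambda+\frac{n-1}2\log\frac{(n+1)^2}{n(n-1)}+\frac{\log2}2\le\frac n2\Lambda+3 .$$
Since $\frac14[(n+1)^2-n^2]\ge\frac n2$, we get $E_n\le E_{n-1}+3$. This proves (16). ∎

### 5.3. Adding One Sample

To prove Proposition 2, we replace Gaussian samples by pattern samples one at a time. Adjusting a parameter along an interpolation is an idea from [20]. Working at an extremal value of that parameter is borrowed from the Hamilton–Jacobi approach [21].

Take $r$ pattern samples and $n-r$ Gaussian samples of level $u$. Reveal also $W_s$ from (F1), and set
$$F_r(u,s)=\mathcal D(Y\mid\text{patterns, hints},W_s).$$
By (F1),
$$0\le F_r(u,s)-F_r(u,0)\le I(\Theta;W_s)\le sl^2/2. \tag{19}$$

Fix a small $\varepsilon>0$, and let $\langle\cdot\rangle$ denote the average over $s\in[\varepsilon^4,2\varepsilon^4]$. In Lemmas 2–4, assume $\varepsilon l\le r<n$ and $u\le u_1$, for a fixed $u_1<1$. Constants do not depend on $\varepsilon$. The terms $o(\cdot)$ are uniform in $r$ and $u$ for fixed $\varepsilon$.

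Let $\mathcal F$ be the data common to the models with $r$ and $r+1$ pattern samples. It consists of $W_s$, $r$ pattern samples and $n-r-1$ Gaussian samples, with their patterns and hints. Put $\bar A=\mathbb E[A\mid\mathcal F]$. Then $\|\bar A\|^2\le1-c$, and the law of $\bar A$ is invariant under column permutations.

The first lemma is a Stein kernel estimate in the manner of [22].

**Lemma 1.** *Let $y\in\mathbb R^d$ be $N(0,\Sigma)$ given a bounded random matrix $\Sigma\succeq aI$, where $a>0$. Let $\Sigma_0\succeq aI$ be fixed, and put $\Delta=\mathbb E[\Sigma\mid y]-\Sigma_0$. Then*
$$\big|h(y)-\tfrac12\log\det(2\pi e\Sigma_0)\big|\le a^{-1}\big(d\,\mathbb E\|\Delta\|_F^2\big)^{1/2}.$$

*Proof.* Let $g\sim N(0,\Sigma_0)$ be independent, and let $p_t$ be the density of $y_t=\sqrt t\,y+\sqrt{1-t}\,g$. Differentiate this Gaussian mixture in $t$, and then integrate by parts in $g$:
$$\frac d{dt}h(y_t)=-\frac12\mathbb E\operatorname{tr}[\Delta\nabla^2\log p_t(y_t)]=-\frac{\mathbb E\langle\Delta\Sigma_0^{-1}g,\nabla\log p_t(y_t)\rangle}{2\sqrt{1-t}} .$$
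We have $\mathbb E\|\Delta\Sigma_0^{-1}g\|^2\le\mathbb E\|\Delta\|_F^2/a$. By convexity, the Fisher information of $y_t$ is at most $d/a$. Apply Cauchy–Schwarz and integrate over $t\in[0,1]$. ∎

We also need a symmetry bound. Let $B_1,\dots,B_l$ be bounded $l\times l$ matrices that depend on the data and are unchanged when $j$ given pattern samples are permuted. If $(t_i)$ belongs to one of these samples, then
$$\mathbb E\Big\|\sum_it_iB_i\Big\|_F^2\le\frac{Cl}j\sum_i\mathbb E\|B_i\|_F^2+o(1). \tag{20}$$
To see this, average the left side over the $j$ samples. Their $l\times j$ matrix of $t$-values has squared operator norm at most $Cl$, except with probability $e^{-l}$ [15].

**Lemma 2.** *Let $(y,\omega)$ be a new pattern sample with diagonal matrix $T$, and let $(\tilde y,\xi)$ be a new Gaussian sample of any level $u'$. Then*
$$\Big\langle\big|\mathcal D(y\mid\omega,\mathcal F)+\tfrac12\mathbb E\log\det(I+\bar AT\bar A^T)\big|\Big\rangle=o(l),$$
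$$\Big\langle\big|\mathcal D(\tilde y\mid\xi,\mathcal F)+\tfrac12\mathbb E\log\det(I-u'\bar A\bar A^T)\big|\Big\rangle=o(l).$$

*Proof.* In either case, let $\mathcal F'$ include the new sample with its pattern or hint, and put $\bar A'=\mathbb E[A\mid\mathcal F']$. The new sample carries information at most $Cl$ about $\Theta$. By (14), $\int\mathbb E\|\bar A'-\bar A\|_F^2\,ds\le C$.

Given $A$, the pair $(\tilde y,\xi)$ is centred Gaussian. Its covariance has identity diagonal blocks and off-diagonal block $\sqrt{u'}A$. Apply Lemma 1 conditionally on $\mathcal F$, with $\bar A$ replacing $A$ in $\Sigma_0$. This gives the second claim.

For the first, apply Lemma 1 given $(\omega,\mathcal F)$, with $\Sigma_0=I+\bar AT\bar A^T$. By (5),
$$\Delta=\bar A'T\bar A'^T-\bar AT\bar A^T+\sum_it_i\,\mathrm{Cov}(a_i\mid\mathcal F').$$
We have $\sum_i\|\mathrm{Cov}(a_i\mid\mathcal F')\|_F^2\le l^{-2}\|\mathrm{Cov}(\Theta\mid\mathcal F')\|_F^2$. By (F1), the expectation of the right side has integral at most $1$ in $s$. Now (20), with $j=r+1\ge\varepsilon l$, shows that $\langle\mathbb E\|\Delta\|_F^2\rangle$ stays bounded as $l\to\infty$. ∎

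### 5.4. Comparison of the Two Determinants

For a diagonal matrix $V$ with entries in $[-1,\chi]$, define
$$R(V)=\bar A^T(I+\bar AV\bar A^T)^{-1}\bar A .$$
The inverted matrix has eigenvalues in $[c,C]$. So $R(V)$ is bounded, and it is Lipschitz in $\bar A$ for the Frobenius norm. The next lemma expresses that the data do not single out some atoms as better known than others.

**Lemma 3.** *Let $\zeta_s=\sup_V\frac1l\sum_i\mathbb E|R_{ii}(V)-\mathbb ER_{ii}(V)|$, where $V$ is deterministic. Then $\langle\zeta_s\rangle=o(1)$.*

*Proof.* Fix $s$ and $V$. Let $S\in\{\pm1\}^l$ list the signs of $R_{ii}-\mathbb ER_{ii}$. We build a nearby copy of the experiment that is independent of $S$, and show that it has nearly the same posterior mean.

*The copy.* The experiment is a function of $O$, the patterns, and a standard Gaussian vector $\Gamma$ of length $O(l^2)$. Use the metric
$$\|O-O'\|_F+l^{-1/2}\|\Gamma-\Gamma'\|+l^{-3/2}\#\{(i,j):\omega_{ij}\ne\omega'_{ij}\}.$$
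Every 1-Lipschitz function $\varphi$ satisfies $\log\mathbb Ee^{l(\varphi-\mathbb E\varphi)}\le Cl$. This follows, one factor at a time, from Gaussian concentration, bounded differences, and concentration on $SO(l)$ with variance proxy $C/l$ [23]. The two components of the orthogonal group differ by one column flip, which has length $2$.

As in [24], the variational formula for entropy and Kantorovich duality turn this into a transport bound. Any law with relative entropy $H$ is within Wasserstein distance $C+H/l$ of the original law. Apply this to the conditional laws given $S$, whose mean relative entropy is at most $l\log2$. We obtain a copy of the experiment, marked by primes, that is independent of $S$ and at expected distance at most $C$.

Let $\mathcal Y$ be the vector of all data in $\mathcal F$. In probability, $\|X\|=O(\sqrt l)$ and $\|\Gamma\|_\infty=O(\sqrt{\log l})$. Hence $\|\mathcal Y-\mathcal Y'\|=O(l^{3/4}\sqrt{\log l})$ in probability. Since $\mathbb E\|\mathcal Y\|^4\le Cl^4$, there is a sequence $\tau=\tau_l\to0$, independent of $s$ and $V$, with
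$$\mathbb E\|\mathcal Y-\mathcal Y'\|^2+\mathbb E\|\Theta-\Theta'\|_F^2\le\tau^4l^2. \tag{21}$$

*Stability.* Let $U=\mathcal Y+\tau Z''$ with fresh standard Gaussian $Z''$. Let $M(s)$ be the least mean-square error of $\Theta$ given $\mathcal Y$.

Consider the data other than $W_s$. The added noise removes at most $C\tau^2l^2$ of their information about $\Theta$. Indeed, each pattern bit has entropy $O(\tau^2)$ given its noisy version. Each other coordinate already contains independent Gaussian noise of variance at least $c$, so it loses at most $\frac12\log(1+\tau^2/c)$. The level of $W_s$ drops to $s/(1+\tau^2)\ge s-\tau$. By (14), the estimator $\tilde\Theta=\mathbb E[\Theta\mid U]$ has error at most $M(s-2\tau)+C\tau l^2$. By (21), the same bound holds when $\tilde\Theta$ is used to estimate $\Theta'$.

In the other direction,
$$I(\Theta';U\mid\mathcal Y')\le\frac{\mathbb E\|\mathcal Y-\mathcal Y'\|^2}{2\tau^2}\le\frac{\tau^2l^2}2 .$$
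By (14), every estimator of $\Theta'$ from $(\mathcal Y',U)$ has error at least $M(s+\tau)-\tau l^2$.

Put $\Delta_s=M(s-2\tau)-M(s+\tau)+C\tau l^2$. Then $\tilde\Theta$ is within $\Delta_s$ of optimal for estimating $\Theta$ from $(\mathcal Y,U)$. Both $\tilde\Theta$ and $\mathbb E[\Theta'\mid\mathcal Y']$ are within $\Delta_s$ of optimal for estimating $\Theta'$ from $(\mathcal Y',U)$. By orthogonality, both posterior means are within mean-square distance $4\Delta_s$ of $\tilde\Theta$. So $\mathbb E\|\bar A-\bar A'\|_F^2\le C\Delta_s/l$.

Finally, $R'$ is independent of $S$ and has the same mean as $R$. Therefore
$$\sum_i\mathbb E|R_{ii}-\mathbb ER_{ii}|=\mathbb E\sum_iS_i(R_{ii}-R'_{ii})\le\sqrt l\ \mathbb E\|R-R'\|_F\le C\sqrt{\Delta_s}.$$
As $M$ is monotone and at most $l^2$, we have $\langle\Delta_s\rangle=o(l^2)$. ∎

The next identity is familiar when the two matrices are asymptotically free; compare [25]. Here Lemma 3 replaces freeness.

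**Lemma 4.** *Let $p=2J'(u)$, and let $T$ come from a fresh pattern. Then*
$$\Big|\frac1l\mathbb E\log\frac{\det(I+\bar AT\bar A^T)}{\det(I-u\bar A\bar A^T)}-2J(u)\Big|\le C\Big(\Big|\frac1l\mathbb E\operatorname{tr}R(-uI)-p\Big|+\zeta_s+l^{-1/2}\Big).$$

*Proof.* The variable $1+p(t_i+u)$ equals $\chi/(\chi+u)$ or $1/(1-u)$, with probabilities $1-\theta$ and $\theta$. Hence
$$\mathbb E\frac{t_i+u}{1+p(t_i+u)}=0,\qquad\mathbb E\log(1+p(t_i+u))=2J(u).$$
For $z\in[0,1]$, define $b_i=b_i(z)$ by
$$\frac{b_i}{1+pb_i}=z\,\frac{t_i+u}{1+p(t_i+u)} .$$
It moves monotonically from $0$ to $t_i+u$ with bounded derivative $\dot b_i$, and
$$\mathbb E\frac{p}{1+pb_i}=p,\qquad\mathbb E\frac{\dot b_i}{(1+pb_i)^2}=0. \tag{22}$$

Let $V=\mathrm{diag}(b_i-u)$ and $R=R(V)$. Let $R^0$ be the same matrix with $b_1$ set to zero, and put $p_1=R^0_{11}$. Then $R^0$ is independent of $t_1$, and
$$Re_1=\frac{R^0e_1}{1+p_1b_1}. \tag{23}$$
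The denominator is the determinant ratio for a rank-one update, so it lies in $[c,C]$ by interlacing.

We claim that
$$\mathbb E|p_1-\mathbb Ep_1|\le C(\zeta_s+l^{-1/2}). \tag{24}$$
Given $T$, (23) makes $p_1$ a Lipschitz function of $R_{11}$. By exchangeability, $\mathbb E|p_1-\mathbb E[p_1\mid T]|\le C\zeta_s$.

Next, $\mathbb E[p_1\mid T]$ depends only on the number $j$ of indices $i\ge2$ with $t_i=\chi$. Switching one of them changes $p_1$ by at most $C(R^0_{1i})^2$. These squares have bounded sum, so by symmetry the expected change is at most $C/j$. Since $j$ is binomial, (24) follows.

Put $e(z)=\mathbb E|p_1-p|$ and $\bar p(z)=\frac1l\mathbb E\operatorname{tr}R=\mathbb E\frac{p_1}{1+p_1b_1}$. The map $x\mapsto\mathbb E\frac{x}{1+xb_1}$ fixes $p$, by (22). Its derivative lies in $[c,C]$ on an interval containing $p$ and all values of $p_1$. With (24), this gives
$$e(z)\le C\big(|\bar p(z)-p|+\zeta_s+l^{-1/2}\big).$$
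By (22) and (23), averaging first over $t_1$,
$$|\bar p'(z)|=\Big|\mathbb E\frac{\dot b_1\|R^0e_1\|^2}{(1+p_1b_1)^2}\Big|\le Ce(z).$$
Grönwall's inequality now bounds $\sup_ze(z)$ by the right side of the lemma. Finally,
$$\frac d{dz}\,\frac1l\mathbb E\log\det(I+\bar AV\bar A^T)=\mathbb E\frac{\dot b_1p_1}{1+p_1b_1}=\frac d{dz}\mathbb E\log(1+pb_1)+O(e(z)).$$
Integrate over $z\in[0,1]$. ∎

### 5.5. Proof of Proposition 2

Define
$$\Psi_r=\sup_{\varepsilon^2\le u<1}\big\{\langle F_r(u,s)\rangle-(n-r)lJ(u)\big\}.$$
As $u$ varies, $F_r$ changes by at most $C(n-r)l$, whereas $J(u)\to\infty$ as $u\to1$. So there is a maximiser in $[\varepsilon^2,u_0]$, where $u_0<1$ is independent of $r$, $l$ and small $\varepsilon$. Take $u_1=(1+u_0)/2$ and $\varepsilon^2\le u_1-u_0$.

Let $u$ be such a maximiser for $\Psi_{r+1}$. In the notation of Lemma 2, with $u'=u$, the chain rule gives
$$\Psi_{r+1}-\Psi_r\le\big\langle\mathcal D(y\mid\omega,\mathcal F)-\mathcal D(\tilde y\mid\xi,\mathcal F)\big\rangle+lJ(u). \tag{25}$$
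The right side is always at most $Cl$. We show that it is at most $C\varepsilon l+o(l)$ when $\varepsilon l\le r\le n-\varepsilon l$.

Put $\Phi_s(v)=F_r(v,s)/(n-r)$. The difference $F_r(v,s)-F_r(0,s)$ is the divergence of the hints given all other data. By (F2), $\Phi_s$ is nondecreasing and convex. By (19) and the choice of $u$, for every $s$ in the averaging window and all large $l$,
$$\Phi_s(v)-lJ(v)\le\Phi_s(u)-lJ(u)+C\varepsilon^3l\qquad(\varepsilon^2\le v\le u_1).$$
Taking $v=u\pm\varepsilon^2$ and using convexity gives
$$|\Phi_s'(u)-lJ'(u)|\le C\varepsilon l. \tag{26}$$
If $u<2\varepsilon^2$, the point $u-\varepsilon^2$ is not available. In that case the lower bound follows from $\Phi_s'\ge0$ and $J'(u)\le C\varepsilon^2$.

Let $\beta_s(u')=\mathcal D(\tilde y\mid\xi,\mathcal F)$, where only the new sample has level $u'$. This function is convex by (F2). By symmetry among the Gaussian samples, $\beta_s'(u)=\Phi_s'(u)$.

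Lemma 2 approximates $\beta_s$ at $u$ and $u\pm\varepsilon^2$ by $-\frac12\mathbb E\log\det(I-u'\bar A\bar A^T)$. The latter has second derivative $O(l)$, and its derivative at $u$ is $\frac12\mathbb E\operatorname{tr}R(-uI)$. Comparing difference quotients with (26) yields
$$\Big\langle\Big|\frac1l\mathbb E\operatorname{tr}R(-uI)-2J'(u)\Big|\Big\rangle\le C\varepsilon+o(1).$$
Lemmas 2, 3 and 4 now bound (25) by $C\varepsilon l+o(l)$.

Summing over $r$ gives $\Psi_n\le\Psi_0+C\varepsilon l^2+o(l^2)$. By (19), we have $\mathcal D_n\le\Psi_n$ and $\Psi_0\le\sup_u\{\mathcal G_n(u)-nlJ(u)\}+\varepsilon^4l^2$. Let $l\to\infty$, and then $\varepsilon\to0$. ∎

### 5.6. Proof of Proposition 1

Here $K=\kappa I$, and $\kappa\to1$ as $\sigma\to0$. By (5),
$$\mathcal D_n=-\frac{nl}2\,\mathbb E\log(1+\kappa t_{11})-I(O;Y\mid\Omega).$$
The orthogonal group has an operator-norm $\tau$-net of size at most $2(C/\tau)^{l(l-1)/2}$ [26]. Take $\tau^2=1-\kappa$. Given $X$ and the net point nearest to $O$, the remaining information in $Y$ is at most $nl/2$. Hence
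$$I(O;Y\mid\Omega)\le I(O;Y\mid X,\Omega)\le\frac{l^2}4\log\frac1{1-\kappa}+Cl^2 .$$
It follows that
$$\liminf\frac{\mathcal D_n}{l^2}\ge\frac12\Big(\alpha(1-\theta)-\frac12\Big)\log\frac1{1-\kappa}-C,$$
with $C$ independent of $\kappa$. Fix $\sigma$ small enough to make the right side positive.

Let $S_i^{(j)}$ be the posterior mean of $a_ia_i^T$ after $j$ pattern samples, and put $Q=\frac1l\sum_i\mathbb E\|S_i^{(n)}\|$. These matrices form martingales in $j$ and have trace at most one. So $\sum_i\mathbb E\|S_i^{(j)}\|_F^2\le Ql$ for $j\le n$.

Apply Lemma 1 with $\Sigma_0=I$ to sample $j$, given its pattern and the earlier data. Then $\Delta=\sum_it_{ij}S_i^{(j)}$, and (20) gives
$$\mathcal D_j-\mathcal D_{j-1}\le C\sqrt{Ql^3/j}+o(l).$$
Summing yields $\mathcal D_n\le C\sqrt Q\,l^2+o(l^2)$, so $\liminf Q>0$. The leading eigenvectors of the matrices $S_i^{(n)}$ therefore achieve weak recovery. ∎

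## 6. CONCLUSION

We studied noisy dictionary update with Bernoulli-Gaussian coefficients and a uniformly random dictionary with known, bounded frame operator. For $\theta\le1/2$, weak recovery begins at $n_c=\frac{\theta}{1-\theta}\,l^2/\sum_\mu\kappa_\mu^2$ samples, and a polynomial-time method attains this threshold. The result covers under-complete, complete and over-complete dictionaries.

Three questions remain open here: the threshold for $\theta>1/2$, the threshold when the frame operator is unknown, and the best possible accuracy above $n_c$.

## 7. REFERENCES

[1] B. A. Olshausen and D. J. Field, "Emergence of simple-cell receptive field properties by learning a sparse code for natural images," *Nature*, vol. 381, 1996.

[2] M. Aharon, M. Elad, and A. Bruckstein, "K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation," *IEEE Trans. Signal Process.*, vol. 54, 2006.

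[3] W. Dai, T. Xu, and W. Wang, "Simultaneous codeword optimization (SimCO) for dictionary update and learning," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] Q. Yu, W. Dai, Z. Cvetkovic, and J. Zhu, "Bilinear dictionary update via linear least squares," in *Proc. ICASSP*, 2019.

[5] Q. Yu, W. Dai, Z. Cvetković, and J. Zhu, "Dictionary learning with BLOTLESS update," arXiv:1906.10211.

[6] S. Ling and T. Strohmer, "Self-calibration and bilinear inverse problems via linear least squares," *SIAM J. Imaging Sci.*, vol. 11, 2018.

[7] A. Jung, Y. C. Eldar, and N. Görtz, "On the minimax risk of dictionary learning," arXiv:1507.05498.

[8] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, and L. Zdeborová, "Phase transitions and sample complexity in Bayes-optimal matrix factorization," arXiv:1402.1298.

[9] A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," arXiv:2110.08775.

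[10] J. Barbier and N. Macris, "Statistical limits of dictionary learning: random matrix theory and the spectral replica method," arXiv:2109.06610.

[11] J. Barbier, F. Camilli, J. Ko, and K. Okajima, "On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance," arXiv:2411.01974.

[12] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

[13] W. Luo, W. Alghamdi, and Y. M. Lu, "Optimal spectral initialization for signal recovery with applications to phase retrieval," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[14] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer, 2010.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

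[17] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[19] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inform. Control*, vol. 2, 1959.

[20] J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, vol. 174, 2019.

[21] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. Henri Lebesgue*, vol. 4, 2021.

[22] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, 2015.

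[23] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[24] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 163, 1999.

[25] A. M. Tulino, G. Caire, S. Shamai, and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[26] S. J. Szarek, "Metric entropy of homogeneous spaces," *Banach Center Publ.*, vol. 43, 1998.
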